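# Estimability without consistency throughout time in summary causal graphs of time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Total effects can be identified from a summary causal graph even when causal relations change over time, but the identifying formulas involve a distribution that a single trajectory does not reveal. We determine how much change is compatible with estimating a time-averaged total effect from one trajectory, for every summary causal graph and any sets of interventions and outcomes. When the mechanisms are driven by a hidden ergodic system, a nontrivial identifiable effect is consistently estimable if and only if that system has zero entropy. One explicit estimator serves for all such systems. More generally, the entropy of the sequence of mechanisms has to vanish on a vertex cover of a graph read from the summary causal graph, and the other mechanisms may change arbitrarily. We also obtain the finite-sample minimax error up to absolute constants.

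## 1 Introduction

A building, a patient or a computer network usually provides a single trajectory, along which its behaviour changes. Consider the house studied by Yvernes et al. (2025a). The outside temperature acts on the kitchen, the living room and the bathroom. The living room exchanges heat with the kitchen and the bathroom, and it heats the office. Each temperature also depends on its own past. A *summary causal graph* (SCG) records these relations without their lags, and it remains correct when doors open, seasons pass or habits change.

Yvernes et al. (2025a) decide from the SCG whether a total effect is identifiable by common backdoor. They do so without *consistency throughout time*, the assumption that causal relations are the same at all instants. They leave estimation aside and observe that fully time-varying graphs are rarely workable in practice. The difficulty is that the distribution at time $t$ is sampled only once. One must pool different instants, and time then becomes a confounder: an unrecorded occupant may both heat the living room and warm the office.

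This paper determines what must replace consistency throughout time. Mechanisms need not be constant, slowly varying or periodic. What matters is the *entropy* of their sequence, and only on certain parts of the SCG. With $N$ observation windows and overlap $\varepsilon$, the minimax error is of order
$$\min\Big\{1,\ \frac1{\sqrt{\varepsilon N}}+\frac{\tau}{\varepsilon N}\Big\}.$$
Here $\tau$ is the least total description length of the mechanisms on a vertex cover of a *conflict graph*. The constants do not depend on the SCG, the lags, the alphabets or the number of interventions.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 characterizes consistent estimability, Section 5 gives the minimax rate, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 State of the art

For total effects in SCGs, Assaad et al. (2024) gave sufficient conditions for identifiability. Yvernes et al. (2025a) characterized common backdoor sets through the *cone of descendants*, and Yvernes et al. (2025b) characterized common adjustment. These works take the observational distribution as known.

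Methods for a single trajectory restrict the changes. Bojinov and Shephard (2019) use known assignment probabilities. Van der Laan and Malenica (2018), whose target parameter we adopt, assume that the relevant unknown conditional laws are common to all times. Rabel and Runge (2026) obtain repetition from symmetries of the mechanisms. Schur and Peters (2024) treat linear effects with a confounder that is sparse in a known basis. Outside time series, Jiang et al. (2023) bound effects under a confounder of small entropy. To our knowledge, neither the entropy threshold for changing mechanisms nor its dependence on the graph was known.

Our estimators build on the g-formula (Robins, 1986) and its doubly robust correction (Bang and Robins, 2005; Rotnitzky et al., 2017). For one treatment and independent samples, it is known that simplicity of just one nuisance function can suffice for root-$N$ estimation (Athey et al., 2018; Wang and Shah, 2024). The vertex cover plays this role for general graphs.

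Several ideas come from other fields. Zero entropy is also the threshold for selection rules that preserve normality (Kamae, 1973). For stationary processes, it is classical that a zero-entropy signal adds nothing to the infinite past for prediction (Pinsker's formula; see Glasner, 2003). We use the entropy of individual sequences of Ziv and Lempel (1978), the cumulative divergence bound of Yang and Barron (1999), and the passage from Bayesian to worst-case bounds as in Bubeck et al. (2015). The proof of Lemma 1 adapts a summation argument from martingale $H^1$–BMO duality (Garsia, 1973). The lower bounds combine mixtures in the style of Robins and Ritov (1997) with the random codebooks of Wyner (1975).

## 3 Context

Logarithms are natural. We write $H$, $\mathrm{KL}$ and $\mathrm{TV}$ for Shannon entropy, Kullback–Leibler divergence and total variation distance. Every vertex is its own descendant.

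### 3.1 Causal models in time series

Let $\mathcal G^s$ be an SCG on $p$ series, possibly with cycles and self-loops. Its strongly connected components are called *components*. Each series takes values in a finite set with at least two elements, and time starts at $1$.

A *model* consists of an acyclic full-time causal graph (FTCG) and a conditional law, or *mechanism*, for each vertex given its parents. An edge $U_s\to V_t$ is allowed only if $s\le t$ and $U\to V$ is in $\mathcal G^s$. Lags are unbounded, and both graph and mechanisms may change at every instant. The joint law is the product of the mechanisms, so each model is causally sufficient. Unused edges of $\mathcal G^s$ can be added with lag one, so the FTCG can always be made to reduce exactly to $\mathcal G^s$.

Cut time into consecutive *windows* of equal length, long enough to contain the query. Their values are $W_1,W_2,\dots$, in a finite set $\mathcal W$. The *union graph* $\mathcal D$ has the vertices of one window and all allowed edges between distinct vertices. Its strongly connected components, called *blocks*, are the copies of the components of $\mathcal G^s$ at single instants.

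Given the earlier windows, the product of the mechanisms in a block $B$ is a conditional law $\kappa_B$ of $B$ given its outside parents in $\mathcal D$. We call a family $\kappa=(\kappa_B)_B$ of such kernels a *window model*. Its law is $P_\kappa=\prod_B\kappa_B$.

**Definition 1 (Schedule).** The *schedule* $\sigma^C$ of a component $C$ is the sequence, over all windows, of the kernels of its blocks, viewed also as functions of the earlier windows.

The *distance* between two families of kernels is their largest total variation distance over all blocks and inputs.

### 3.2 Problem Setup

Fix disjoint sets $\mathbf X$ and $\mathbf Y$ of vertices of $\mathcal D$, with values $x$ and $y$. We assume that $\mathbf Y$ contains a descendant of $\mathbf X$, since otherwise the interventions have no effect. Put
$$\theta_j=P\big(\mathbf Y=y\text{ in window }j\ \big|\ W_{<j},\ \mathrm{do}(\mathbf X=x\text{ in window }j)\big),\qquad \Theta_N=\frac1N\sum_{j=1}^N\theta_j .$$
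The mean of $\theta_j$ is the usual total effect. Conditioning on the history avoids any mixing assumption. In all our lower bounds $\theta_j$ is deterministic, so they also hold for the unconditional effect.

For a block $B$ meeting $\mathbf X$, let $\pi_B$ be the probability under $\kappa_B$ that $B\cap\mathbf X$ takes its prescribed values. Define $P^x_\kappa$ by conditioning each such kernel on that event, using any law on the event when $\pi_B=0$. Write $\theta(\kappa)=P^x_\kappa(\mathbf Y=y)$. Fix $\varepsilon\in(0,1/4]$.

**Assumption 1 (Overlap).** For every window and history, $P^x_\kappa\le P_\kappa/\varepsilon$. Equivalently, $\prod_B\pi_B\ge\varepsilon$ almost surely under $P^x_\kappa$.

This is the usual bound on inverse probability weights. It allows deterministic relations between variables. All models below satisfy it.

**Problem 1.** Given $\mathcal G^s$ and the query, find necessary and sufficient conditions on the complexity of the schedules for $\Theta_N$ to be estimable from $W_1,\dots,W_N$, and find the optimal error.

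## 4 Estimability from a Single Trajectory

We first settle the case of a known distribution. We then locate the mechanisms whose changes matter, and finally give the entropy criterion. The proofs are in Section B.

### 4.1 Necessary and sufficient condition for identifiability

**Definition 2 (Separated effect).** The *response set* $\mathbf R$ consists of the vertices of $\mathcal D$ with a directed path to $\mathbf Y$ that contains no vertex of $\mathbf X$. In particular $\mathbf Y\subseteq\mathbf R$. The effect is *separated* if no block meets both $\mathbf X$ and $\mathbf R$.

**Theorem 1.** The following statements are equivalent:

1. Any two models with the same observational law have almost surely the same $\theta_j$, for every $j$.
2. The effect is separated.

In that case $\theta_j=\theta(\kappa)$, where $\kappa$ is the window model of window $j$. Moreover, every effect that is identifiable by common backdoor without consistency throughout time is separated.

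Separated effects form a strictly larger class. For $X\to Y$ with a self-loop on $X$, the effect of $(X_{t-2},X_t)$ on $Y_t$ is separated. It has no common backdoor set, because of the path $X_t\leftarrow X_{t-1}\to Y_t$. In the rest of this section the effect is separated.

### 4.2 The conflict graph

**Definition 3 (Conflict graph).** The *conflict graph* $\Gamma$ is an undirected graph on the components. It joins $C$ and $C'$ when some vertex of $\mathbf X$ in $C$ is an ancestor in $\mathcal D$ of some vertex of $\mathbf R$ in $C'$. Loops are allowed. A *cover* is a set of components meeting every edge. For weights $K=(K_C)_C$ in $[0,\infty]$, put
$$\tau(K)=\min_{\mathcal T\text{ cover}}\ \sum_{C\in\mathcal T}K_C .$$

By Section 3.2, $\Gamma$ has at least one edge. It is computed by one backward search from $\mathbf Y$ and one forward search per intervention.

Each cover $\mathcal T$ yields a formula. Call a block *late* if it descends from an intervened vertex whose component is outside $\mathcal T$, and *early* otherwise. Thus the late blocks form the cone of descendants of those interventions. By the definition of a cover:

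> **(P)** Every early block meeting $\mathbf X$, and every late block meeting $\mathbf R$, belongs to a component of $\mathcal T$.

Order the blocks topologically, with the early ones first. Replace each block $B$ by $B\cap\mathbf X$ followed by $B\setminus\mathbf X$. Delete empty sets, and delete late sets that are disjoint from $\mathbf X\cup\mathbf R$. The remaining groups of variables $S_1,\dots,S_n$ are the *steps*. Those inside $\mathbf X$ are *treatment steps*, and the others are *free steps*.

Let $Q$ be a strictly positive law on $\mathcal W$. Let $Q^g$ be the law that draws each free step from $Q(S_i\mid S_{<i})$ and sets each treatment step to its prescribed value. The g-formula is
$$F(Q)=Q^g(\mathbf Y=y).$$
For a single intervention, the complement of its cone can always be placed first, and $F$ is then backdoor adjustment for that complement.

We also need a corrected version of $F$. Let $\mathbb 1_i$ indicate that all treatment steps up to $i$ take their prescribed values. For any law $P$, put
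$$g^P_i=\prod_{l\le i,\ l\text{ treatment}}P(S_l\mid S_{<l}),\qquad w^P_i=\frac{\mathbb 1_i}{\max(g^P_i,\varepsilon)} .$$
Let $m_i=Q^g(\mathbf Y=y\mid S_{\le i})$ if $\mathbb 1_i=1$, and $m_i=m_{i-1}$ otherwise. With $\Delta_i=m_i-m_{i-1}$, define
$$\varphi_Q=F(Q)+\sum_{i=1}^n w^Q_i\Delta_i .$$

The next lemma is our main tool. It bounds the bias by the divergence itself rather than its square root, with no factor depending on the number of steps.

**Lemma 1 (Bias).** Let $\kappa$ be a random window model satisfying overlap, let $P=\mathbb E P_\kappa$, and let $Q$ be strictly positive.

1. If the kernels of the components in $\mathcal T$ are not random, then
$$|\mathbb E_P\varphi_Q-\mathbb E\theta(\kappa)|\le\frac6\varepsilon\,\mathrm{KL}(P\|Q).$$
2. For every $\xi>0$ there is $c_\xi>0$, independent of $Q$ and of the law of $\kappa$, with the following property. If those kernels are at a random distance $d$ from any fixed kernels, the same bound holds with $\xi+c_\xi\mathbb Ed$ added.

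**Lemma 2 (Moments).** We have $\mathbb E_Q\varphi_Q=F(Q)$ and $|\varphi_Q-F(Q)|\le1/\varepsilon$. For every law $P$,
$$\mathbb E_P(\varphi_Q-F(Q))^2\le\frac1{2\varepsilon}+\frac{\mathrm{KL}(P\|Q)}{\varepsilon^2}.$$

### 4.3 Necessary and sufficient condition based on entropy

Let $\omega$ be a sequence over a finite set. Let $H_r(\omega,N)$ be the entropy of the empirical law of the words $(\omega_{i+1},\dots,\omega_{i+r})$, $0\le i<N$. Put
$$h(\omega)=\inf_{r\ge1}\ \limsup_{N\to\infty}H_r(\omega,N)/r .$$

**Definition 4 (Entropy of a schedule).** A schedule is *simple* if, for some $L$, each window $j>L$ uses one of finitely many families of kernels that read at most the $L$ preceding windows. The indices $\omega_j$ of the families used form its *regime sequence*. The distance between two schedules is $\limsup_N\frac1N\sum_{j\le N}d_j$, where $d_j$ is their distance in window $j$. The *entropy* of a schedule $\sigma$ is
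$$h(\sigma)=\lim_{\delta\downarrow0}\ \inf\{h(\omega):\omega\text{ is the regime sequence of a simple schedule within distance }\delta\text{ of }\sigma\},$$
with $\inf\emptyset=\infty$.

For bounded lags, zero entropy covers periodic schedules and schedules with $o(N)$ breaks or $o(N)$ total drift. It also covers kernels that depend continuously on several incommensurable cycles. In particular, mechanisms may change substantially in every window.

Our estimator applies $F$ to pooled frequencies, given some preceding windows. Let $k=\lceil\sqrt{\log N}\rceil$, and let $\hat P$ be the empirical law of $(W_{i+1},\dots,W_{i+k})$ for $0\le i\le N-k$. Let $Q=(1-\frac1N)\hat P+\frac1N\mathrm{Unif}(\mathcal W^k)$, and define
$$\hat\Theta^{\mathcal T}_N=\frac1k\sum_{l=1}^k\ \sum_{u\in\mathcal W^{l-1}}Q(u)\,F\big(Q(\cdot\mid u)\big).$$
Here $Q(u)$ is the probability of the prefix $u$, and $Q(\cdot\mid u)$ is the law of the next window. The estimator uses no knowledge of the lags, the regimes or $\varepsilon$.

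**Theorem 2.** Let the effect be separated.

1. For every cover $\mathcal T$ and every model, almost surely
$$\limsup_{N\to\infty}|\hat\Theta^{\mathcal T}_N-\Theta_N|\le\frac6\varepsilon\sum_{C\in\mathcal T}h(\sigma^C).$$
2. Let $\mathbf h=(h_C)_C$ have entries in $[0,\infty]$. For every sequence of estimators $\hat\Theta_N$, some model with $h(\sigma^C)\le h_C$ for all $C$ has
$$\limsup_{N\to\infty}\mathbb E|\hat\Theta_N-\Theta_N|\ge\frac1{24}\min\{1,\tau(\mathbf h)\}.$$

Hence this class of models has a consistent estimator if and only if $\{C:h_C=0\}$ is a cover.

The threshold is also exact for each individual source of change. Let $T$ be an ergodic invertible measure-preserving map of a standard probability space $(\Omega,\mu)$. A *model driven by $T$* is specified by finitely many choices of graph and mechanisms for a window, with bounded lags, and a measurable map $r$ from $\Omega$ to these choices. A hidden point $z\sim\mu$ is drawn, and window $j$ uses $r(T^jz)$, starting from a fixed initial history.

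**Corollary 1.** For a separated effect, the following statements are equivalent:

1. Some estimator, possibly depending on $T$, satisfies $\hat\Theta_N-\Theta_N\to0$ in probability in every model driven by $T$.
2. $T$ has zero Kolmogorov–Sinai entropy.

In that case $\hat\Theta^{\mathcal T}_N-\Theta_N\to0$ almost surely, for any cover $\mathcal T$.

## 5 With finitely many observations

Suppose that, over the first $N$ windows, the schedule of each component $C$ belongs to a known list of at most $e^{K_C}$ schedules. The value $K_C=\infty$ means no restriction. The worst-case minimax error is
$$R_N(K)=\sup_{\text{lists}}\ \inf_{\hat\Theta}\ \sup_{\text{models from the lists}}\mathbb E|\hat\Theta-\Theta_N| .$$

**Theorem 3.** Suppose that $K_C\ge4\log(200p)$ for all $C$. If the effect is not separated, then $R_N(K)\ge1/8$. If it is separated, then
$$\frac{r_N}{2000}\le R_N(K)\le8\,r_N,\qquad r_N=\min\Big\{1,\ \frac1{\sqrt{\varepsilon N}}+\frac{\tau(K)}{\varepsilon N}\Big\}.$$

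Changes therefore cost nothing in rate while $\tau(K)=O(\sqrt{\varepsilon N})$. They prevent uniform consistency once $\tau(K)$ is of order $\varepsilon N$. The upper bound also adapts to an unknown description length.

**Proposition 1.** Let the effect be separated and let $\mathcal T$ be a cover. Give each tuple $\eta=(\sigma^C)_{C\in\mathcal T}$ in a countable family a length $\ell(\eta)$, with $\sum_\eta e^{-\ell(\eta)}\le1$. There is one estimator such that, in every model whose tuple belongs to the family,
$$\mathbb E|\hat\Theta-\Theta_N|\le\frac3{\sqrt{\varepsilon N}}+\frac{7(\ell(\eta)+1)}{\varepsilon N}.$$

For example, $b$ switches at unknown times among $q$ known regimes have length $O((b+1)\log(qN))$. The proofs are in Section C.

## 6 Conclusion

We have determined, for every SCG and every joint intervention, how much consistency throughout time a single trajectory requires: zero entropy on a vertex cover of the conflict graph. The same cover controls the minimax error.

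Let us return to the house. Its components are the outside, the three coupled rooms, and the office. Consider the effect on the office at time $t$ of setting the kitchen and living room at time $t-1$. It is not separated, because the bathroom at time $t-1$ belongs to $\mathbf R$, so under overlap no formula identifies it. If the living room is also set at time $t$, the effect is separated and $\Gamma$ is the single edge between the rooms and the office. Zero entropy for either of these two components then suffices, whatever the other one and the outside do.

These results have limits. They concern finite alphabets and averages over disjoint windows. The lower bounds use deterministic copies along paths, and we do not claim them for strictly positive laws. The dependence on $\varepsilon$ is sharp in Theorem 3, but the two bounds in Theorem 2 differ by a factor of order $1/\varepsilon$. Finally, the estimator of Proposition 1 comes from a minimax theorem, and its efficient computation is open.

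# Supplementary Material

## A How to build models that cannot be told apart?

At each vertex of $\mathcal D$, name two symbols $0$ and $1$. On $\mathbf X\cup\mathbf Y$, let $1$ be the value prescribed by $x$ or $y$. In the constructions below, no mechanism reads an earlier window, and every vertex not mentioned is constantly $1$.

**Lemma 3.** If the effect is not separated, there are two models with the same observational law, one with $\theta_j=3/4$ for all $j$ and one with $\theta_j=1/2$ for all $j$. Moreover, there is no common backdoor set.

*Proof.* In a block meeting both $\mathbf X$ and $\mathbf R$, take a directed path from $\mathbf X$ to $\mathbf R$. The successor of its last intervened vertex is in $\mathbf R$. Closing this edge within the block gives a directed cycle that meets both sets.

Among the vertices of $\mathbf R$ on the cycle, choose $Z$ with a shortest directed path $\alpha$ to $\mathbf Y$ avoiding $\mathbf X$. By minimality, $\alpha$ meets the cycle only at $Z$. Let $Z_1\to\dots\to Z_r$ be the maximal arc of the cycle that contains $Z$ and avoids $\mathbf X$. It is preceded by some $X\in\mathbf X$ and followed by some $X'\in\mathbf X$, possibly with $X=X'$.

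Take the union of the cycle and $\alpha$, and use it in every window in one of two ways.

- Delete $Z_r\to X'$. Let $X'$ be a fair bit, and let $Z_1$ be $X$ flipped with probability $1/4$.
- Delete $X\to Z_1$. Let $Z_1$ be a fair bit, and let $X'$ be $Z_r$ flipped with probability $1/4$.

All other vertices of the union copy their parent. Both graphs are acyclic. In both models the window is the same function of $(X',Z_1)$, and this pair has the same law. Overlap holds because $\prod_B\pi_B=1/2$. Under the intervention, $\mathbf Y=y$ exactly when $Z_1=1$. This has probability $3/4$ in the first model and $1/2$ in the second.

In the first graph, all vertices of the arc and of $\alpha$ descend from $X$, so a common backdoor set contains none of them. It therefore cannot block the backdoor path of the second graph that runs from $X'$ back along the arc to $Z$ and then follows $\alpha$. ∎

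**Lemma 4.** Let the effect be separated, and let $e$ be an edge of $\Gamma$. For $\pi\in[\varepsilon,1]$ and $\nu\in[0,1]$, there is a window model $M_e(\pi,\nu)$ with an acyclic graph such that:

1. it satisfies overlap and its effect is $\nu$;
2. the window is a fixed one-to-one function of $(a,ab)$, where $a\sim\mathrm{Ber}(\pi)$ and $b\sim\mathrm{Ber}(\nu)$ are independent;
3. only the kernels of the endpoints of $e$ depend on $(\pi,\nu)$.

*Proof.* Let $X\in\mathbf X$ and its descendant $Z\in\mathbf R$ witness $e$. Let $\alpha$ be a directed path from $Z$ to $\mathbf Y$ avoiding $\mathbf X$. Follow a directed path from $X$ to $Z$ until it first meets $\alpha$, at $Z'$, and continue along $\alpha$. The vertex $Z'$ is both an ancestor and a descendant of $Z$, so it lies in the block of $Z$.

On this path, set $X=a$, let $Z'$ be its parent times $b$, and let the other vertices copy their parent. All intervened vertices equal $1$ exactly when $a=1$, and $\prod_B\pi_B=\pi$ on that event. Under the intervention, $\mathbf Y=y$ exactly when $b=1$. ∎

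We use three instances:
$$M_e^0=M_e(\varepsilon,0),\qquad M_e^1=M_e(3\varepsilon,1),\qquad M_e^*=M_e(2\varepsilon,3/4).$$
Their effects are $0$, $1$ and $3/4$. Direct computation shows that their laws satisfy, for $u\in\{0,1\}$,
$$\frac{P_e^0+P_e^1}2=P_e^*,\qquad \mathbb E_{P_e^*}\Big(\frac{P_e^u}{P_e^*}\Big)^2=1+2\varepsilon+\frac{\varepsilon^2}{1-2\varepsilon}\le \exp(3\varepsilon).\tag{1}$$

**Lemma 5.** Let the weights $K_C$ be finite, and give an edge $e=\{C,C'\}$ the weight $v_e=\frac12\min(K_C,K_{C'})$. One can select at most $p$ edges so that, summing over selected edges,
$$\sum_{e\ni C}v_e\le K_C\quad\text{for all }C,\qquad\sum_ev_e\ge\tau(K)/4 .$$

*Proof.* Call $\sum_{e\ni C}v_e$ the load of $C$, counting a loop once. Call $C$ saturated if its load is at least $K_C/2$. While some edge has no saturated endpoint, select it. Each selection saturates an endpoint and keeps every load at most $K_C$. At the end, the saturated components form a cover. Its weight is at most twice the total load, hence at most $4\sum_ev_e$. ∎

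## B Proofs of Section 4

### B.1 Proof of Theorem 1

Lemma 3 gives $1\Rightarrow2$ and the claim on common backdoor sets.

Suppose that the effect is separated. A block meeting $\mathbf R$ is strongly connected and avoids $\mathbf X$, so it is contained in $\mathbf R$. All parents of $\mathbf R$ lie in $\mathbf R\cup\mathbf X$. Both under the intervention and under $P^x_\kappa$, the law of $\mathbf R$ is therefore $\prod_{B\subseteq\mathbf R}\kappa_B$ evaluated at $\mathbf X=x$. Thus $\theta_j=\theta(\kappa)$, and $\theta(\kappa)$ is a polynomial in $\kappa$.

By overlap, $P^x_\kappa$ is carried by the support of $P_\kappa$ intersected with $\{\mathbf X=x\}$. There it equals $P_\kappa/\prod_B\pi_B$, and each $\pi_B$ is a conditional probability under $P_\kappa$. Hence $P_\kappa$ determines $\theta(\kappa)$. ∎

### B.2 Proofs of Lemmas 1 and 2

Marginalization decreases divergence, so we may regard $P$ and $Q$ as laws of $(S_1,\dots,S_n)$. The sequence $m$ is a $Q$-martingale in $[0,1]$, with $m_0=F(Q)$. At treatment steps, $\Delta_i=0$. At free steps, $w_i^P=w_{i-1}^P$ and $w_i^Q=w_{i-1}^Q$. We use the variational inequality
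$$\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z.\tag{2}$$

*Proof of Lemma 1.* Put $G(P,m)=m_0+\sum_i\mathbb E_P[w_i^P\Delta_i]$.

**We first prove that, for every law $P$,**
$$|\mathbb E_P\varphi_Q-G(P,m)|\le\frac6\varepsilon\mathrm{KL}(P\|Q).\tag{3}$$
By the chain rule, $\mathrm{KL}(P\|Q)=D_t+D_f$, where $D_t$ and $D_f$ sum the expected conditional divergences over treatment and free steps respectively. Put
$$\lambda_i=\tfrac\varepsilon2(w^Q_i-w^P_i)\in[-\tfrac12,\tfrac12],\qquad\gamma_i=\max_{0\le l\le i}\lambda_l^2 .$$
The left side of (3) equals $\frac2\varepsilon|\mathbb E_P\sum_i\lambda_i\Delta_i|$.

*Treatment steps.* Let $P'$ use the conditionals of $Q$ at treatment steps and those of $P$ at free steps, with arbitrary versions on null sets. Then $\mathrm{KL}(P\|P')=D_t$. The sequence
$$\beta_i=\frac{P(S_{\le i})-P'(S_{\le i})}{P(S_{\le i})+P'(S_{\le i})}$$
is a martingale under $(P+P')/2$. On $\{\mathbb 1_i=1\}$, it equals $(g_i^P-g_i^Q)/(g_i^P+g_i^Q)$, $P$-almost surely. For $a,b>0$, with $a'=\max(a,\varepsilon)$ and $b'=\max(b,\varepsilon)$,
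$$\Big|\frac1{a'}-\frac1{b'}\Big|=\Big(\frac1{a'}+\frac1{b'}\Big)\frac{|a'-b'|}{a'+b'}\le\frac2\varepsilon\,\frac{|a-b|}{a+b}.$$
Hence $|\lambda_i|\le|\beta_i|$, $P$-almost surely. Since $P$ is at most twice $(P+P')/2$, Doob's inequality gives
$$\mathbb E_P\gamma_n\le8\,\mathbb E_{(P+P')/2}\,\beta_n^2=4\sum\frac{(P-P')^2}{P+P'}\le8\sum(\sqrt P-\sqrt{P'})^2\le8D_t.\tag{4}$$

*Free steps.* At each free step, let $\alpha_i\in[-\frac12,\frac12]$ be a function of $S_{<i}$. Since $e^{z-z^2}\le1+z$ for $|z|\le\frac12$,
$$\mathbb E_Q[\exp(\alpha_i\Delta_i-\alpha_i^2\Delta_i^2)\mid S_{<i}]\le1 .$$
Applying (2) conditionally and summing gives
$$\mathbb E_P\sum_i\alpha_i\Delta_i\le D_f+\mathbb E_P\sum_i\alpha_i^2\Delta_i^2.\tag{5}$$

Let $V=\mathbb E_P\sum_i\gamma_i\Delta_i^2$ and $z_i=m_i-\frac12$. Then $\Delta_i^2=(z_i^2-z_{i-1}^2)-2z_{i-1}\Delta_i$. Since $\gamma$ is nondecreasing and $\gamma_0=0$,
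$$\sum_i\gamma_i(z_i^2-z_{i-1}^2)=\gamma_nz_n^2-\sum_i(\gamma_i-\gamma_{i-1})z_{i-1}^2\le\gamma_n/4 .$$
At a free step, $\lambda_i$ and $\gamma_i$ are functions of $S_{<i}$. Apply (5) to $\alpha_i=-2\gamma_iz_{i-1}$, for which $\alpha_i^2\le\gamma_i^2\le\gamma_i/4$. This yields
$$V\le\tfrac14\mathbb E_P\gamma_n+D_f+\tfrac14V .$$
By (4), $V\le\frac83D_t+\frac43D_f$. Now apply (5) to $\alpha_i=\pm\lambda_i$:
$$\Big|\mathbb E_P\sum_i\lambda_i\Delta_i\Big|\le D_f+V\le\tfrac83\mathrm{KL}(P\|Q).$$
This proves (3).

**We next prove that $G(P,m)=\mathbb E\theta(\kappa)$ in case 1.** Let $P^x=\mathbb EP^x_\kappa$. By overlap, the law of $S_{\le i}$ under $P^x$ has a density $\rho_i\le1/\varepsilon$ with respect to its law under $P$. We check that $\rho_i=\mathbb 1_i/g_i^P$, $P$-almost surely.

- At an early step, the density of $P^x_\kappa$ with respect to $P_\kappa$ is $\mathbb 1_i$ divided by the product of the $\pi_B$ met so far. By (P), these $\pi_B$ are not random. The mixtures therefore have the same density, and the product is $g_i^P$ on $\{\mathbb 1_i=1\}$.
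- A late free step is a block $B\subseteq\mathbf R$. Its parents lie in $\mathbf R\cup\mathbf X$, hence among the earlier steps. By (P), $\kappa_B$ is not random. It is thus the conditional law of $S_i$ under both $P$ and $P^x$, and $\rho_i=\rho_{i-1}$.
- A late treatment step is constant under $P^x$. Hence $\rho_i=\rho_{i-1}/P(S_i\mid S_{<i})$ at the prescribed value, and $\rho_i=0$ elsewhere.

Since $\rho_i\le1/\varepsilon$, it follows that $\rho_i=w_i^P$. Consequently
$$G(P,m)=m_0+\sum_i\mathbb E_{P^x}\Delta_i=\mathbb E_{P^x}m_n=\mathbb E\theta(\kappa).\tag{6}$$
With (3), this proves statement 1.

**We finally prove statement 2.** Identity (6) holds for every adapted $[0,1]$-valued sequence $m$ such that $m_n$ is the indicator of $\mathbf Y=y$ on $\{\mathbb 1_n=1\}$. These sequences form a compact set.

The window models satisfying overlap also form a compact set. Indeed, along a convergent sequence we may assume that the conditioned kernels converge too, and the inequality $P^x_\kappa\le P_\kappa/\varepsilon$ passes to the limit.

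The function $G$ is continuous. Each term $P(s)w_i^P(s)$ is continuous where $P(s)>0$, and it tends to $0$ with $P(s)$ because $w_i^P\le1/\varepsilon$.

Suppose that $|G(P,m)-\mathbb E\theta(\kappa)|\ge\xi$ along a sequence of examples with $\mathbb Ed\to0$. Extract a subsequence along which the law of $\kappa$, the fixed kernels and $m$ converge. In the limit, the kernels on $\mathcal T$ are not random, which contradicts (6). So there is $\delta>0$ such that the difference is at most $\xi$ whenever $\mathbb Ed\le\delta$. The difference is also bounded, so it is always at most $\xi+c_\xi\mathbb Ed$ for a suitable $c_\xi$. Combining this with (3) completes the proof. ∎

*Proof of Lemma 2.* The terms $w_i^Q\Delta_i$ are $Q$-martingale differences, so $\mathbb E_Q\varphi_Q=F(Q)$.

The weights are nondecreasing and at most $1/\varepsilon$ while $\mathbb 1_i=1$, and afterwards $\Delta_i=0$. Summation by parts therefore gives $|\varphi_Q-F(Q)|\le1/\varepsilon$.

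On $S_{\le i}$, the density of $Q^g$ with respect to $Q$ is $\mathbb 1_i/g_i^Q\ge w_i^Q$. Moreover, $m$ is a $Q^g$-martingale in $[0,1]$. Hence
$$\mathbb E_Q(\varphi_Q-F(Q))^2=\sum_i\mathbb E_Q(w_i^Q\Delta_i)^2\le\frac1\varepsilon\sum_i\mathbb E_{Q^g}\Delta_i^2\le\frac1{4\varepsilon}.$$
To conclude, apply (2) to $Z=\varepsilon^2(\varphi_Q-F(Q))^2\in[0,1]$ and use $e^Z\le1+2Z$. ∎

### B.3 Proof of Theorem 2

**Statement 1.** We may assume that $h_{\mathcal T}=\sum_{C\in\mathcal T}h(\sigma^C)$ is finite. Fix $\xi>0$. Choose simple approximations of the schedules in $\mathcal T$, with a common memory $L$ and regime sequences $\omega^C$, such that
$$\sum_{C\in\mathcal T}h(\omega^C)\le h_{\mathcal T}+\xi,\qquad\limsup_N\frac1N\sum_{j\le N}d_j\le\xi/c_\xi .$$
Here $d_j$ is the largest of the approximation distances in window $j$.

Hold the observed trajectory fixed and consider an auxiliary experiment. Draw $i$ uniformly from $\{0,\dots,N-k\}$. Restart the model from the observed history $W_{\le i}$, and generate fresh windows $W'_1,\dots,W'_k$ at positions $i+1,\dots,i+k$. Write $\mathbb E'$ for expectation in this experiment, $\bar P$ for the law of $W'$, and $\theta'_l$ for the effect in its $l$-th window.

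*The experiment matches the data.* Let $Z_i\in[0,1]$ be a function of $W_{\le i+k}$. Within each residue class modulo $k$, the variables $Z_i-\mathbb E[Z_i\mid W_{\le i}]$ are martingale differences. By Azuma's inequality, for large $N$ their average over all $i$ exceeds $N^{-1/3}$ in absolute value with probability at most $2k\exp(-N^{1/3}/(4k))$.

Apply this to the indicator of each of the $|\mathcal W|^k=N^{o(1)}$ words, and to $Z_i=\frac1k\sum_l\theta_{i+l}$. By the Borel–Cantelli lemma, almost surely for large $N$,
$$\mathrm{TV}(\bar P,Q)\le N^{-1/4},\qquad\frac1k\sum_l\mathbb E'\theta'_l=\Theta_N+o(1).\tag{7}$$
For $a\ge b>0$ we have $a\log(a/b)\le(a-b)(1+\log(a/b))$. Since $Q\ge1/(N|\mathcal W|^k)$,
$$\mathrm{KL}(\bar P\|Q)\le N^{-1/4}\big(1+\log(N|\mathcal W|^k)\big)=o(1).\tag{8}$$

*The covered kernels have a short description.* Let $\eta$ consist of the words $(\omega^C_{i+1},\dots,\omega^C_{i+k})$ for $C\in\mathcal T$, together with the last $L$ windows of $W_{\le i}$. Pad arbitrarily if $i<L$, an event of probability $o(1)$.

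Fix $r$, and cover each word of length $k$ by $\lceil k/r\rceil$ consecutive words of length $r$. The law of each is within $O(k/N)$ of the empirical law defining $H_r(\omega^C,N)$. Subadditivity of entropy gives
$$H(\eta)\le\lceil k/r\rceil\sum_{C\in\mathcal T}\big(H_r(\omega^C,N)+o(1)\big)+L\log|\mathcal W| .$$
The same argument allows a different $r$ for each $C$. Taking infima,
$$\limsup_NH(\eta)/k\le h_{\mathcal T}+\xi.\tag{9}$$

*The bias is bounded by this description.* Let $P^\eta$ be the law of $W'$ given $\eta$. Let $P^\eta_l$ be the law of $W'_l$ given $(\eta,W'_{<l})$, and put $Q_l=Q(\cdot\mid W'_{<l})$.

The law $P^\eta_l$ is a mixture over $i$ of laws of window models. When $i\ge L$, their kernels on $\mathcal T$ are within $d_{i+l}$ of kernels determined by $(\eta,W'_{<l})$. Apply Lemma 1 conditionally on $(\eta,W'_{<l})$ and average. With $\psi=\frac1k\sum_l\varphi_{Q_l}(W'_l)$, we get
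$$\Big|\mathbb E'\psi-\frac1k\sum_l\mathbb E'\theta'_l\Big|\le\frac6{\varepsilon k}\sum_l\mathbb E'\,\mathrm{KL}(P^\eta_l\|Q_l)+2\xi+o(1).$$
By the chain rule and (8), the sum on the right equals
$$\mathbb E'\,\mathrm{KL}(P^\eta\|Q)=I(\eta;W')+\mathrm{KL}(\bar P\|Q)\le H(\eta)+o(1),$$
where $I$ denotes mutual information.

By Lemma 2, $|\psi|\le1+1/\varepsilon$ and $\mathbb E_Q\psi=\hat\Theta^{\mathcal T}_N$. So (7) gives $\mathbb E'\psi=\hat\Theta_N^{\mathcal T}+o(1)$. With (7) and (9),
$$\limsup_N|\hat\Theta^{\mathcal T}_N-\Theta_N|\le\frac6\varepsilon(h_{\mathcal T}+\xi)+2\xi .$$
Let $\xi\to0$.

**Statement 2.** We may assume that $\tau(\mathbf h)>0$ and that the estimators take values in $[0,1]$. Apply Lemma 5 to the weights $\min(h_C,1)$. It gives $\sum_ev_e\ge\min\{1,\tau(\mathbf h)\}/4$. Since $4\log2<3$, we can assign disjoint periodic sets of windows to the selected edges, with densities $\rho_e\le v_e/\log2$ and total density $\rho\ge\min\{1,\tau(\mathbf h)\}/3$. Unassigned windows are constantly $1$.

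The reference model uses $M_e^*$ in the windows assigned to $e$. For $u\in\{0,1\}^{\mathbb N}$, the model indexed by $u$ uses $M_e^{u_j}$ in such a window $j$. In each of these models, the schedule of $C$ is simple and has $O(2^{r\sum_{e\ni C}\rho_e})$ regime words of length $r$. Its entropy is therefore at most $h_C$.

When $u$ consists of independent fair bits, (1) shows that the trajectory has exactly the reference law. Thus $\hat\Theta_N$ has the same mean in both cases, while the mean targets differ by $\rho/4+o(1)$. Hence
$$\mathbb E_*|\hat\Theta_N-\Theta_N|+\int\mathbb E_u|\hat\Theta_N-\Theta_N|\,du\ge\rho/4-o(1).$$
By the reverse Fatou lemma, the upper limit of the error is at least $\rho/8$ in the reference model or for some $u$. ∎

### B.4 Proof of Corollary 1

Suppose that $T$ has zero entropy. By the ergodic theorem, for almost every $z$ the word frequencies of $\omega_j=r(T^jz)$ converge to their probabilities. So $h(\omega)$ is the entropy rate of this process, which is zero. Theorem 2 then applies.

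For the converse we use the factor theorem of Sinai (1964): if $\nu$ is a law on a finite set and $H(\nu)$ is at most the entropy of the ergodic system $T$, then $(r(T^jz))_j$ is i.i.d. with law $\nu$ for some measurable $r$.

If $T$ has positive entropy, take $\nu=(1-\rho,\rho/2,\rho/2)$ on $\{M_e^*,M_e^0,M_e^1\}$, for an edge $e$ and a small $\rho>0$. By (1), the trajectory has the same law as under the constant choice $M_e^*$. Yet $\Theta_N$ tends to $3/4-\rho/4$ in one model and equals $3/4$ in the other. ∎

## C Proofs of Section 5

### C.1 Proof of Proposition 1

**We first bound the Bayes error.** Draw a model from a finitely supported prior. Let $\eta$ be its tuple of schedules on $\mathcal T$, and put $A=\mathbb E\ell(\eta)+1$. Let $P^\eta$ be the law of the trajectory given $\eta$. Let $Q$ be the equal mixture of the marginal law of the trajectory and the uniform law. Then $P^\eta\le2Q/\Pr(\eta)$.

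Writing $P_j^\eta$ and $Q_j$ for the conditional laws of $W_j$ given $W_{<j}$, we obtain
$$\sum_j\mathbb E\,\mathrm{KL}(P^\eta_j\|Q_j)=\mathbb E\,\mathrm{KL}(P^\eta\|Q)\le H(\eta)+\log2\le A.\tag{10}$$
The estimator is the average of $\varphi_j=\varphi_{Q_j}(W_j)$, truncated to $[0,1]$.

For the analysis, define $\Phi_j$ as the product of two factors.

- The first is the indicator that all early interventions in window $j$ take their prescribed values, divided by $\max(\varepsilon,\prod_{B\text{ early}}\pi_B)$.
- The second is the probability of $\mathbf Y=y$ given the early blocks, computed from the late kernels of $\mathbf R$ with $\mathbf X=x$.

By (P), $\Phi_j$ is a function of $\eta$ and $W_{\le j}$. The first factor is the density of $P_\kappa^x$ with respect to $P_\kappa$ on the early blocks. So $\Phi_j$ has mean $\theta_j$ given the whole model and $W_{<j}$. Since $0\le\Phi_j\le1/\varepsilon$, we also have $\mathbb E\Phi_j^2\le1/\varepsilon$.

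Let $\mathbb E_j$ denote expectation given $(\eta,W_{<j})$. Then $\mathbb E_j\Phi_j=\mathbb E_j\theta_j$, and
$$\varphi_j-\theta_j=(\varphi_j-\mathbb E_j\varphi_j)+(\mathbb E_j\varphi_j-\mathbb E_j\theta_j)+(\mathbb E_j\Phi_j-\Phi_j)+(\Phi_j-\theta_j).$$
We sum each of the four terms over $j$.

- The first terms are martingale differences. By Lemma 2 and (10), their total variance is at most $N/(2\varepsilon)+A/\varepsilon^2$.
- Given $(\eta,W_{<j})$, the kernels on $\mathcal T$ are fixed. By Lemma 1 and (10), the second terms have total expected absolute value at most $6A/\varepsilon$.
- The third terms are martingale differences given $\eta$, and the fourth are martingale differences given the whole model. Each sum has variance at most $N/\varepsilon$.

Since $A\ge1$, the Bayes error is at most $3/\sqrt{\varepsilon N}+7A/(\varepsilon N)$.

**We then pass to the worst case.** Estimators form the compact convex set $[0,1]^{\mathcal W^N}$. For each model, the error minus $7(\ell(\eta)+1)/(\varepsilon N)$ is convex and continuous in the estimator, and its average is affine in the prior. For continuous convex–concave functions on compact convex sets, minimum and maximum commute (Sion, 1958). So, for each finite set of models, one estimator satisfies the claimed bound on all of them. The estimators satisfying the bound for a given model form a closed set. By compactness, one estimator satisfies it for all models. ∎

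### C.2 Proof of Theorem 3

If the effect is not separated, Lemma 3 gives $R_N(K)\ge1/8$. Assume now that it is separated.

**Upper bound.** If $\tau(K)$ is finite, apply Proposition 1 to an optimal cover, with constant length $\ell=\tau(K)$. Since $\tau(K)\ge7$, we have $7(\tau(K)+1)\le8\tau(K)$. In all cases $R_N(K)\le1$. Hence $R_N(K)\le8r_N$.

**Lower bound from sampling.** Fix an edge $e$ and let $\delta=\frac14\min\{1,(\varepsilon N)^{-1/2}\}$. Use $M_e(\varepsilon,\frac12+\delta)$ in all windows, or $M_e(\varepsilon,\frac12)$ in all windows. The divergence between the trajectory laws is at most $4N\varepsilon\delta^2\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two-point bound gives
$$R_N(K)\ge\frac\delta8=\frac1{32}\min\{1,(\varepsilon N)^{-1/2}\}.\tag{11}$$

**Lower bound from changes.** As $R_N$ is nondecreasing in $K$, we may replace infinite weights by arbitrarily large finite ones. Apply Lemma 5. Each selected edge has $v_e\ge2\log(200p)$. Assign disjoint sets $J_e$ of windows to these edges, with $|J_e|\le v_e/(6\varepsilon)$ and total size
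$$N_0=\min\Big\{N,\sum_e\Big\lfloor\frac{v_e}{6\varepsilon}\Big\rfloor\Big\}\ge\min\Big\{N,\frac{\tau(K)}{48\varepsilon}\Big\}.$$
The other windows are constantly $1$. The reference model uses $M_e^*$ on $J_e$. Call its law $P_*$ and its target $\Theta_*$.

For each $e$, independently draw a codebook of $n_e=\lfloor \exp(v_e)\rfloor-1\ge\frac12\exp(v_e)$ independent uniform words in $\{0,1\}^{J_e}$. An alternative model chooses one word $u$ from each codebook and uses $M_e^{u_j}$ in window $j\in J_e$. Counting the reference, a component $C$ then has at most $1+\prod_{e\ni C}n_e\le \exp(K_C)$ schedules. The lists are therefore admissible.

Choose the words uniformly from their codebooks, and let $\bar P$ be the resulting law of the trajectory. By (1), the likelihood ratio on $J_e$ of a uniform word averages to $1$ pointwise. Its second moment under $P_*$ is at most $\exp(3\varepsilon|J_e|)\le\exp(v_e/2)$. Averaging $n_e$ independent words thus gives an expected $\chi^2$ divergence on $J_e$ of at most
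$$\frac{\exp(v_e/2)}{n_e}\le2\exp(-v_e/2)\le\frac1{100p}.$$
The quantity $1+\chi^2$ is multiplicative over the at most $p$ selected edges. Hence, averaging over codebooks,
$$\mathbb E\,\mathrm{TV}(\bar P,P_*)\le\tfrac12\sqrt{\exp(1/100)-1}<\tfrac1{10}.$$

Put $s=N_0/(4N)$, and let $\mathcal A$ be the event that the chosen alternative has $\Theta_N\le\Theta_*-s$. We have $\Theta_*-\Theta_N=\frac1N\sum_j(\frac34-u_j)$, summed over the assigned windows. Averaged over codebooks, the bits $u_j$ are independent and fair, so $\mathcal A$ has probability at least $1/2$. We can therefore fix codebooks for which
$$\Pr(\mathcal A)-\mathrm{TV}(\bar P,P_*)\ge\tfrac25 .$$

Take any estimator, and let $\mathcal E=\{\hat\Theta\ge\Theta_*-s/2\}$. Its error in the reference model plus its average error over the alternatives is at least
$$\frac s2\big(P_*(\mathcal E^c)+\Pr(\mathcal E\cap\mathcal A)\big)\ge\frac s2\big(\Pr(\mathcal A)-\mathrm{TV}(\bar P,P_*)\big)\ge\frac s5 .$$
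Consequently
$$R_N(K)\ge\frac s{10}\ge\frac1{1920}\min\Big\{1,\frac{\tau(K)}{\varepsilon N}\Big\}.\tag{12}$$
Together, (11) and (12) give $r_N\le(32+1920)\,R_N(K)\le2000\,R_N(K)$. ∎
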